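# SWITCHING TO SAM TOO LATE: THE SPECTRAL CLIMB BEFORE OSCILLATORY ONSET

Claude

*Autonomous unpublished manuscript*

## Abstract

After a switch from gradient descent (GD) to normalized sharpness-aware minimization (SAM), the iterates are expected to oscillate along the sharpest Hessian direction. The existing account of this onset assumes that the incoming state has an appreciable component in that direction. GD, however, usually suppresses this component exponentially. We ask how the onset depends on the number $N$ of GD steps taken before the switch.

For quadratics we find the entire trajectory on the time scale $N$, for every stable step size $\eta$ and without an eigengap. Unless $\eta(\lambda_{\max}+\lambda_{\min})\ge2$, SAM first oscillates along the *flattest* direction. It then climbs the spectrum along the unique solution of an obstacle problem and reaches the top after about $TN$ steps. For small steps and a dense, ill-conditioned spectrum,

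$$T\sim\frac{\eta\lambda_{\max}}{2\sqrt2\,\log(1+\sqrt2)}.$$

For nonlinear losses, the outcome depends on how the Hessian modes interact. When $\lambda_{\max}\ge2\lambda_{\min}$, one nonzero third derivative caps the delay at an explicit multiple of $\log(1/\rho)$, where $\rho$ is the SAM radius. Valleys with decoupled modes, including diagonal linear networks with orthogonal inputs, have no such cap. There a sufficiently late switch makes SAM descend the smallest nonzero Hessian eigenvalue, and its limiting flow can end at a minimum sharper than the one GD had found.

## 1 Introduction

Near a minimum, normalized SAM (Foret et al., 2021) settles into a two-cycle along the top Hessian eigenvector, and this oscillation lowers the top eigenvalue (Bartlett et al., 2023; Wen et al., 2023). Experiments show that a short SAM phase at the end of training already gives much of the benefit (Zhou et al., 2025).

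Anonymous (2027) analyzes the switch from GD to SAM. The first SAM step turns a vanishing residual into a kick of size $\eta\rho$, filtered by the squared Hessian, and states in an explicit basin converge to the principal two-cycle. Both the modal filtering estimate and the basin require the residual to lie in a cone around the top eigenvector. Yet that residual is produced by GD, which aligns it with the slowest mode. This suggests a question: *can one switch too late?*

One can. A long GD phase leaves each mode with an exponential deficit, and SAM must make up a mode's deficit before it can oscillate along it. Meanwhile SAM occupies the unstable two-cycles of smaller eigenvalues, in increasing order, and regularizes whichever eigenvalue it occupies.

**Contributions.** First, we prove a limit theorem for the post-switch trajectory on quadratics with arbitrary limiting spectrum. It determines the exact delay constant and the eigenvalues visited. Second, for general smooth losses, we find the crossover from a delay proportional to $N$ to one proportional to $\log(1/\rho)$. Third, in decoupled valleys, we derive the limiting motion along the minimizers and show that the switching time changes SAM's implicit bias.

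## 2 Related Work

**SAM and its two-cycles.** Bartlett et al. (2023) prove convergence to the principal two-cycle on quadratics, from random initial points, when $\eta\lambda_{\max}<1/2$. They give an upper bound on the convergence time that depends on the eigengap. They also identify the other two-cycles as saddles of a potential, which we use. Our results give the route through these saddles and the exact time scale, for all $\eta\lambda_{\max}<2$.

Wen et al. (2023) show that small-step SAM tracks the gradient flow of the top eigenvalue, under a nondegeneracy assumption. They point out that SAM does not inherit the bias of its ascent-direction loss, which penalizes the smallest nonzero eigenvalue. Theorem 3 shows that a late switch can restore that bias. Moon et al. (2026) find that SAM can amplify minor features first in diagonal networks, an early-training effect governed by the initialization scale.

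**Slow modes and logarithmic limits.** The alignment of GD with its slowest mode is classical; see Wu et al. (2021). Logarithmic coordinates also describe saddle-to-saddle learning from small initialization (Berthier, 2023; Pesme & Flammarion, 2023). Our obstacle problem is of a type used in population dynamics (Perthame & Barles, 2008), and our uniqueness proof adapts an integration-by-parts idea of Calvez & Lam (2020).

## 3 Setup

Let $\bar w_n$ be the GD iterates for a smooth loss $L$ with fixed step size $\eta$. We switch at $w_0=\bar w_N$ and continue with

$$w_{t+1}=w_t-\eta\nabla L\Big(w_t+\rho\frac{\nabla L(w_t)}{\|\nabla L(w_t)\|}\Big).$$

Curvature is measured by $s=\eta\lambda\in(0,2)$. For $L(w)=\frac12w^\top Hw$, put $S=\eta H$ and $z_t=(-1)^tSw_t/\rho$. Then

$$z_{t+1}=m(S,\|z_t\|)\,z_t,\qquad m(s,R)=s-1+\frac{s^2}{R}.\tag{1}$$

Each unit eigenvector $v$ with $Sv=uv$ carries a two-cycle $w=\pm\rho\frac{u}{2-u}v$, which we call the *shell* of $u$. On it, $\|z\|=b(u):=u^2/(2-u)$, and a small component at $s\ge u$ grows at the logarithmic rate

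$$G(s,u)=\log m(s,b(u))=\log\Big(s-1+(2-u)\frac{s^2}{u^2}\Big).$$

This rate vanishes at $s=u$, increases strictly in $s$, and decreases strictly in $u$.

Let $q$ be the maximum of $|1-s|$ over the nonzero spectrum. Relative to the slowest mode, each GD step adds to mode $s$ the *deficit*

$$d(s)=\log\frac{q}{|1-s|}\in[0,\infty].$$

**Staircases.** Take $s_1>\dots>s_k$ and deficits $D_i\in[0,\infty]$ with minimum zero. Start from $\ell_i(0)=-D_i$, and call the smallest index $j$ with $\ell_j=0$ *active*. Let $\dot\ell_i=G(s_i,s_j)$ for $i\le j$. When one or more $\ell_i$ with $i<j$ reach zero, the smallest such index becomes active. We call this event a *hand-off*, and the active index $j(a)$ at time $a$ the *staircase*.

Equivalently, $j$ is the only nonincreasing, right-continuous index function with

$$\ell_{j(a)}(a)=0,\qquad \ell_i(a)\le0\quad(i\le j(a)).\tag{2}$$

Indeed, for $i<j(a)$ the function $\ell_i$ increases strictly just after $a$, so (2) forces $\ell_i(a)<0$. This equivalence also holds when the $s_i$ vary continuously and keep their order.

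**Valley model.** In Sections 5 and 6, $\Gamma$ is a smooth manifold of local minimizers, possibly a point, whose tangent space is the kernel of the Hessian. The nonzero eigenpairs are $(\lambda_i,v_i)$ for $1\le i\le k$, with $k\ge2$ and $s_i=\eta\lambda_i$. Let $\Omega\subset\Gamma$ be the set where $2>s_1>\dots>s_k>0$.

We assume that GD converges to a point $x_*\in\Omega$ at which $s_1+s_k<2$. The numbers $q=1-s_k$ and $d_i=d(s_i)$ are evaluated at $x_*$. We set $\infty\cdot0=0$.

## 4 Gradient Descent Delays the Onset

Fix $\rho>0$ and a compact set $\Sigma\subset(0,2)$ with minimum $s_-$ and maximum $s_+>s_-$. The quadratic and its dimension may depend on $N$. We assume that the measures

$$\omega_N=\sum_i\langle\bar w_0,v_i\rangle^2\,\delta_{s_i}$$

are supported in $\Sigma$ and converge weakly to a finite measure with support $\Sigma$. This covers both a fixed quadratic and spectra that fill an interval. Take $q=\max_\Sigma|1-s|$, and for a nondecreasing function $f$ and $s\ge f(a)$ write

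$$\ell(a,s)=-d(s)+\int_0^aG(s,f(a'))\,da'.$$

**Theorem 1** (Spectral front)**.** *There is exactly one nondecreasing, right-continuous $f:(0,\infty)\to\Sigma$ such that, for all $a>0$,*

$$\ell(a,f(a))=0,\qquad \ell(a,s)\le0\quad\text{for }s\in\Sigma,\ s\ge f(a).\tag{3}$$

*If $N\to\infty$ and $t/N\to a$, where $f$ is continuous at $a$, then*

$$\|z_t\|\to b(f(a)),\qquad \|(S-f(a))z_t\|\to0.\tag{4}$$

After $aN$ steps, SAM therefore oscillates on the shell of $f(a)$. The front $f$ depends only on $\Sigma$. Neither $\rho$ nor the weights of the initial state affect it. For finite $\Sigma$, it is the staircase with $D_i=d(s_i)$.

Let $T(s)=\inf\{a>0:f(a)\ge s\}$ be the arrival time at $s$, and let $T=T(s_+)$. Write $\delta=2-s_+$ for the distance to the edge of stability.

**Corollary 1** (Delay and route)**.** *If $\delta\le s_-$, then $T=0$. Suppose instead that $\delta>s_-$ and $s_+\ne1$, and put $\sigma=\min\{s_+,\delta\}$.*

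1. *The front starts at $s_-$ and stays below $\sigma$ before time $T$. Moreover,*
$$0<\frac{d(s_+)}{G(s_+,s_-)}\le T\le\frac{\sigma}{2(1-\sigma)}.$$
2. *A jump that lands below $1$ passes over no point of $\Sigma$. In particular, if $\Sigma$ is finite and $s_+<1$, SAM spends a positive multiple of $N$ steps on every shell.*
3. *If $\Sigma=[s_-,s_+]$ with $s_+\le1/2$, then for $s\in\Sigma$, with an absolute implied constant,*
$$T(s)=\frac{s}{c_*}+O(s^2+s_-),\qquad c_*=2\sqrt2\log(1+\sqrt2)\approx2.493.$$

**Relation to the finite kick.** For a fixed quadratic, the relative size of the top component at the switch is of order $e^{-Nd(s_+)}$. The fixed-cone hypothesis of Anonymous (2027) thus survives a long GD phase exactly when $\delta\le\eta\lambda_{\min}$. Proximity to the edge is what allows a prompt onset, and the required proximity is of the order of the inverse condition number.

If every SAM step simply repeated the $H^2$ filter, the spectral profile would be $s^{2t}(1-s)^N$. On $(0,1)$ this peaks at $s$ when $t/N=s/(2(1-s))$, which explains the form of the upper bound. Part 3 shows that the true speed for small $s$ is $c_*$ rather than $2$.

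## 5 Cubic Coupling Caps the Delay

In a nonlinear loss, an oscillation along $v_k$ can excite $v_1$ directly. The relevant coefficient is

$$\gamma=\nabla^3L(x_*)[v_1,v_k,v_k].$$

Lemma 4 gives the expansion

$$\langle\bar w_n-x_*,v_i\rangle=c_i(1-s_i)^n+O(nq^{2n}).\tag{5}$$

Call the GD trajectory *nondegenerate* if $c_i\ne0$ whenever $|1-s_i|>q^2$. This is the nonlinear counterpart of starting with a component in every mode.

**Theorem 2** (Capped staircase)**.** *Fix a nondegenerate GD trajectory. Let $\rho\to0$ and $N/\log(1/\rho)\to\nu$, where $1/\log(1/q)<\nu\le\infty$. Assume either*

- *$\nu d_1<1$, or*
- *$\nu d_1>1$, $\gamma\ne0$, and $\lambda_1\ge2\lambda_k$.*

*Let $j(a)$ be the staircase with deficits $D_i=\min\{\nu d_i,1\}$. If $t/\log(1/\rho)\to a>0$ and $a$ is not a hand-off time, then*

$$w_t-x_*=\pm\rho\,\frac{s_j}{2-s_j}\,v_j+o(\rho),\qquad j=j(a).$$

The lower bound on $\nu$ places the switch in the kick regime, where the residual is $o(\rho)$. In the first case the capped modes never become active, so the quadratic prediction holds for every smooth loss. In the second case, further GD steps no longer deepen the top mode's deficit.

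For $\nu=\infty$, SAM passes directly from the bottom shell to the top shell after

$$\frac{(1+o(1))\log(1/\rho)}{\log\big(s_1-1+(2-s_k)\lambda_1^2/\lambda_k^2\big)}$$

steps. The eventual oscillation is then seeded by the third derivative. The top component of the incoming residual plays no role.

## 6 From Delay to a Different Minimum

SAM needs order $\rho^{-2}$ steps to move along $\Gamma$, so a logarithmic delay is too short to displace it. Without coupling, the delay can be long enough. Split the parameters into blocks $w^{(0)},\dots,w^{(k)}$ and consider

$$L(w)=\frac12\sum_{i=1}^kh_i(w^{(0)})\,r_i(w^{(i)})^2,\tag{6}$$

where $h_i>0$ and $r_i$ are smooth, and $\nabla r_i\ne0$ wherever $r_i=0$. Here $\Gamma=\{r_1=\dots=r_k=0\}$ and $\lambda_i=h_i\|\nabla r_i\|^2$. This class contains the valleys $\frac12y^\top H(x)y$ with fixed eigenvectors and diagonal linear networks with orthogonal inputs.

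Define a path $X$ in $\Omega$, with $X(0)=x_*$, by coupling the staircase to a flow:

$$\dot X=-\frac{2\eta}{(2-s_j(X))^2}\nabla_\Gamma\lambda_j(X),\qquad \dot\ell_i=G(s_i(X),s_j(X))\quad(i\le j),\qquad \ell_i(0)=-\nu d_i.\tag{7}$$

The active index $j$ starts at $k$ and changes by hand-offs.

**Theorem 3** (Implicit bias depends on the switching time)**.** *For the loss (6), suppose that no $r_i$ vanishes at any GD iterate. Let $\rho\to0$ and $N\rho^2\to\nu\in(0,\infty]$. If the solution of (7) exists in $\Omega$ on $[0,A]$, then*

$$\sup_{0\le a\le A}\big\|w_{\lfloor a/\rho^2\rfloor}-X(a)\big\|\to0.$$

*In particular, for $\nu=\infty$, SAM follows a time change of the gradient flow of the smallest nonzero eigenvalue $\lambda_k$ throughout $[0,A]$.*

For different finite values of $\nu$, the switching states differ by only $e^{-c/\rho^2}$. Their subsequent paths can nevertheless differ by order one, because the normalized gradient retains a record of how long GD ran.

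## 7 Worked Examples

The following examples are computed from the theorems. No experiments were run.

**Three eigenvalues.** Take $\Sigma=\{1/4,1/2,3/4\}$. The two upper modes have deficits $\log1.5$ and $\log3$. On the bottom shell they grow at rates $\log6.5$ and $\log15.5$, so the middle mode takes over after about $0.217N$ steps. The top mode then grows at rate $\log3.125$ and takes over at about $0.660N$.

**Diagonal linear networks.** Let $L=\frac12\sum_i(\alpha_i\beta_i-y_i)^2$ with nonzero targets $y_i$. On $\Gamma$ we have $\lambda_i=\alpha_i^2+\beta_i^2\ge2|y_i|$. Until the first hand-off, only block $k$ moves in (7). For finite $\nu$, a phase of $cN$ SAM steps therefore leaves $\lambda_1$ unchanged in the limit whenever

$$c<\min_{i<k}\frac{d_i}{G(s_i,2\eta|y_k|)}.$$

To lower the sharpness at all, SAM must run for a fixed fraction of the training time.

**A critical switching time.** Let $\eta=1/10$ and $L=\frac12(\lambda_1(x)y_1^2+\lambda_2(x)y_2^2)$, where

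$$\lambda_1(x)=5+2x-\frac{x^2}2-\frac{2x^3}3+\frac{x^4}4,\qquad\lambda_2(x)=1+\frac{(x-2)^2}9.$$

Then $[-1,2]\subset\Omega$ and $\lambda_1'=(x^2-1)(x-2)$. Suppose GD converges to $x_*\in(-1,0]$, where the sharpness is at most $5$. Descent of $\lambda_2$ moves $X$ to the right. If uninterrupted, it reaches the local maximum $x=1$ of $\lambda_1$ at a finite time $a_c$. Along this path, set

$$\nu_c=\frac1{d_1}\int_0^{a_c}G(s_1(X),s_2(X))\,da.$$

If $\nu<\nu_c$, the hand-off comes first and $X\to-1$, with sharpness $41/12$. If $\nu>\nu_c$, then $X\to2$, with sharpness $17/3$. The earlier switch improves on the sharpness reached by GD, and the later switch worsens it.

## 8 Discussion and Limitations

Our results concern full-batch dynamics in exact arithmetic. We expect noise or rounding to cap the delay much as cubic coupling does, but we do not prove this. Theorem 3 requires decoupled modes and stops at eigenvalue crossings. Theorem 2 leaves open the boundary $\nu d_1=1$, and the capped regime when $\gamma=0$ or $\lambda_1<2\lambda_k$. The ratio condition is used only to show that the explicit series (13) is nonzero.

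The failure in Theorem 3 has a simple remedy. Use a uniformly random unit vector in place of the normalized gradient in the first SAM step. Almost surely, the limit is then (7) with $j\equiv1$, for every $\nu$ (Appendix D).

## 9 Conclusion

The duration of GD is a parameter of late-phase SAM. Outside a narrow window at the edge of stability, SAM starts at the bottom of the Hessian spectrum and has to climb. Cubic coupling limits the climb to logarithmic time. Without coupling, it lasts a fixed fraction of the GD phase and can change which minimum is selected.

## A Additional Preliminaries

### A.1 A Monotone Energy

Let $S$ be a self-adjoint operator on a real Hilbert space, with spectrum in $[s_-,s_+]\subset(0,2)$. For $z\ne0$, write

$$R=\|z\|,\qquad z^+=m(S,R)z,\qquad\Delta=z^+-z,\qquad E(z)=2R-\langle z,b(S)^{-1}z\rangle.$$

Up to scaling, $-E$ is the potential of Bartlett et al. (2023). We will repeatedly use

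$$m(s,R)\ge s/2\quad\text{whenever }R\le2b(s).\tag{8}$$

**Lemma 1** (Energy)**.** *(a) We have $E(z^+)\ge E(z)+\frac12\|\Delta\|^2$.*

*Suppose also that $E(z)>0$, and let $u$ be the top of the support of the spectral measure of $z$. Then:*

*(b) $E(z)\le b(u)$ and $E(z)/2\le R\le2b(u)$.*

*(c) $|E(z)-R|+\|(b(S)-R)z\|\le C\|\Delta\|$, where $C$ depends only on $s_\pm$.*

*(d) Along the orbit of $z$, the energy increases to $b(u)$.*

*Proof.* We have

$$\Delta=S^2\big(R^{-1}-b(S)^{-1}\big)z=R^{-1}(2-S)(b(S)-R)z.$$

By convexity of the norm,

$$E(z^+)-E(z)\ge2\langle S^{-2}\Delta,\Delta\rangle-\langle\Delta,b(S)^{-1}\Delta\rangle=\langle\Delta,S^{-1}\Delta\rangle,$$

which gives (a). Part (b) follows from $0<E(z)\le2R-R^2/b(u)$. Part (c) follows from the two expressions for $\Delta$, since $E(z)-R=\langle z,S^{-2}\Delta\rangle$.

For (d), the spectral support cannot grow, so the energies increase to a limit $E_\infty\le b(u)$. By (a) and (c), $R_t\to E_\infty$. By (b) and (8), all multipliers $m(\cdot,R_t)$ are positive on a fixed neighborhood of $u$, so $u$ remains in the support. If $E_\infty<b(u)$, the multipliers eventually exceed a constant greater than one on a smaller neighborhood. This contradicts the boundedness of $R_t$. □

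### A.2 Perturbed Orbits

**Lemma 2** (Perturbed climb)**.** *Let $M\to\infty$. For $1\le t\le(A+o(1))M$, let $z_t\in\mathbb R^k$, and let $S_t$ be diagonal with entries $(s_{t,i})$ in a fixed compact subset of $\{2>s_1>\dots>s_k>0\}$. Suppose that $\liminf E(z_1)>0$ and that*

$$S_{t+1}=S_t+o(1),\qquad z_{t+1}=m(S_t,\|z_t\|)z_t+o(1),$$

*uniformly for as long as $\|z_t\|$ stays in any fixed compact subset of $(0,\infty)$. Then $\|z_t\|$ stays in such a set throughout. Along a subsequence, there is a nonincreasing, right-continuous index function $j$ on $[0,A)$ with the following properties.*

*(i) If $t/M\to a>0$, a continuity point of $j$, then $z_t=\pm b(s_{t,j(a)})e_{j(a)}+o(1)$.*

*(ii) If $i\le j(a)$, the multipliers $m(s_{t,i},\|z_t\|)$ for $1\le t\le aM$ lie in a fixed compact subset of $(0,\infty)$.*

*Proof.* Let $E_t$ be the energy of $z_t$ for $S_t$, and put $b_{t,i}=b(s_{t,i})$. Fix $0<\varepsilon_0<\liminf E_1$ so that $3\varepsilon_0$ is smaller than all the $b_{t,i}$ and all the gaps between them. While $E_t\ge\varepsilon_0$, Lemma 1(b) confines $\|z_t\|$, and Lemma 1(a,c) gives

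$$E_{t+1}\ge E_t+c\min_i|E_t-b_{t,i}|^2-o(1)$$

for a fixed $c>0$. Thus $E_t$ loses at most $o(1)$ in a step, and it gains a fixed amount whenever it is a fixed distance from all the levels $b_{t,i}$. The levels themselves move by $o(1)$ per step.

It follows that $E_t\ge\varepsilon_0$ persists. For fixed $\varepsilon\in(0,\varepsilon_0]$, each inequality $E_t\ge b_{t,i}\pm\varepsilon$ also persists once it holds. Each band of energies at distance at least $\varepsilon$ from the levels is crossed in boundedly many steps.

Let $t_i$ be the first time at which $E_t\ge b_{t,i}-\varepsilon_0$, or the final time if there is none. Pass to a subsequence with $t_i/M\to a_i$. Then $0=a_k\le\dots\le a_1\le a_0:=A$. Set $j=i$ on $[a_i,a_{i-1})$.

If $t/M\to a\in(a_i,a_{i-1})$, the preceding observations and $E_t\le b_{t,1}$ give $E_t-b_{t,i}\to0$. The same holds at $t+1$, so Lemma 1(a,c) proves (i).

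For (ii), by (8) it suffices to exclude $\|z_t\|\ge2b_{t,i}+\varepsilon$ along a sequence of times $t\le aM$. A limit of such states has positive energy, so by Lemma 1(b) it has a nonzero component of index less than $i$. For $i=1$ this is impossible. For $i>1$, Lemma 1(d) and continuity give $t_{i-1}\le t+O(1)$. Hence $a_{i-1}\le a$, contradicting $i\le j(a)$. □

Suppose in addition that $s_{\lceil aM\rceil,i}\to s_i(a)$ uniformly, for every $i$. For $i\le j(a)$, bounded convergence gives

$$\frac1M\sum_{1\le t<a'M}\log m(s_{t,i},\|z_t\|)\to\int_0^{a'}G(s_i,s_j),\qquad\text{uniformly in }a'\le a.\tag{9}$$

By (ii), this limit is unaffected by a uniform $o(1)$ change in the multipliers.

## B The Spectral Front: Detailed Results and Proofs

### B.1 Uniqueness

Extend the kernel by $G(s,u)=(4-s)(s-u)/s$ for $s<u$. On $[s_-,s_+]^2$ the extended kernel is $C^1$, and $\partial_uG$ is Lipschitz and bounded above by a negative constant.

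With this extension, any solution of (3) satisfies $\ell(a,s)\le0$ for *all* $s\in\Sigma$. Indeed, the inequality holds until the front passes $s$, and $\ell(\cdot,s)$ decreases afterward.

**Lemma 3** (Unique front)**.** *Problem (3) has at most one solution.*

*Proof.* Let $f_1,f_2$ be solutions and put $I(a)=\int_0^a(f_1-f_2)$. For fixed $a$, the continuous function

$$s\mapsto\int_0^a\big[G(s,f_1)-G(s,f_2)\big]$$

is nonnegative at $f_1(a)$ and nonpositive at $f_2(a)$. It therefore vanishes at some $s^*$. Equivalently, $\int_0^ag\,dI=0$, where

$$g=-\int_0^1\partial_uG\big(s^*,\theta f_1+(1-\theta)f_2\big)\,d\theta.$$

Uniformly in $s^*$, we have $g\ge c>0$ and $|dg|\le C\,d(f_1+f_2)$.

Suppose $I=0$ on $[0,a_0]$. For $a\in(a_0,a_0+\varepsilon]$, integration by parts gives $g(a)I(a)=\int_{(a_0,a]}I\,dg$. Monotone functions have right limits, so the variation of $f_1+f_2$ on $(a_0,a_0+\varepsilon]$ tends to zero with $\varepsilon$. For small $\varepsilon$ we obtain $\sup|I|\le\frac12\sup|I|$ on that interval. Hence $I$ vanishes on a longer interval. By continuity, $I\equiv0$, and right-continuity gives $f_1=f_2$. □

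### B.2 Convergence

*Proof of Theorem 1.* Write $R_t=\|z_t\|$. The assumption on $\omega_N$ gives $R_0^{1/N}\to q<1$. Hence $\|z_1-z_0\|\ge s_-^2-o(1)$. For large $N$, Lemma 1(a) gives $E(z_t)\ge s_-^4/4$ for all $t\ge1$. These $R_t$ therefore lie in a fixed compact subset of $(0,\infty)$.

*Step 1: concentration.* The functions $a\mapsto b^{-1}(E(z_{\lceil aN\rceil}))$ are nondecreasing and bounded. By Helly's theorem, a subsequence converges to a nondecreasing, right-continuous $f$ at its continuity points.

Let $a$ be such a point and let $t/N\to a$. Both $E(z_t)$ and $E(z_{t+1})$ tend to $b(f(a))$, so Lemma 1(a,c) gives (4). In particular $f(a)\in\Sigma$, and right-continuity extends this to every $a$.

*Step 2: modes ahead of the front survive.* For a continuity point $a$, we claim that

$$\limsup_N\max_{1\le t\le aN}R_t\le2b(f(a)).$$

Take maximizing times $t_N$. Along a subsequence realizing the upper limit, the spectral measures of $z_{t_N}$ converge weakly to a measure $\zeta$ of positive energy. We regard $\zeta$ as the spectral measure of the vector $1\in L^2(\zeta)$, with $S$ acting by multiplication.

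On measures, (1) is the map $\zeta\mapsto m(\cdot,R)^2\zeta$, where $R^2$ is the total mass. This map and $E$ are weakly continuous at nonzero measures. The $n$th iterate of $\zeta$ thus has energy $\lim_NE(z_{t_N+n})\le b(f(a))$. By Lemma 1(d), the top of the support of $\zeta$ is at most $f(a)$. Lemma 1(b) proves the claim.

By (8), the multipliers $m(s,R_t)$ for $1\le t\le aN$ are now bounded above and below by positive constants, uniformly for $s$ in a neighborhood $U$ of $[f(a),s_+]$.

*Step 3: the obstacle conditions.* For $t=\lceil aN\rceil$, we have $z_t=\psi_N(S)\bar w_0$, where

$$\psi_N(s)=\rho^{-1}s(1-s)^N\prod_{n=0}^{t-1}m(s,R_n).$$

The factor with $n=0$ is $(s^2+o(1))/R_0$. Steps 1 and 2 and bounded convergence give, uniformly on $U$,

$$|\psi_N(s)|^{1/N}\to\frac{|1-s|}{q}\exp\int_0^a\log m\big(s,b(f(a'))\big)\,da'.$$

The limit is continuous in $s$ and equals $e^{\ell(a,s)}$ for $s\ge f(a)$.

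Every neighborhood of a point of $\Sigma$ has $\omega_N$-mass bounded away from zero for large $N$. If $\ell(a,s)>0$ at some $s\in\Sigma$ with $s\ge f(a)$, then $R_t\to\infty$, which is impossible. If $\ell(a,f(a))<0$, the mass of $z_t$ near $f(a)$ vanishes, contradicting (4).

Thus (3) holds at continuity points, and at all other points by taking limits from the right. Lemma 3 identifies every subsequential limit, so the whole sequence converges. □

### B.3 Shape of the Front

*Proof of Corollary 1.* If $\delta\le s_-$, then $d(s_+)=0$ and $f\equiv s_+$ solves (3). Assume now that $\delta>s_-$. Direct differentiation gives

$$s\,\partial_sG(s,u)=2+\frac{2-s}{m(s,b(u))}>2\qquad(s\ge u).\tag{10}$$

*Part 1.* On $\Sigma$, the deficit vanishes only at $s_-$. Letting $a\downarrow0$ in (3) gives $f(0+)=s_-$.

Let $a<T$. If $f(a)\ge\sigma$, then $\delta\le f(a)<s_+$, so $d(s_+)\le d(f(a))$. This gives $\ell(a,s_+)>0$, a contradiction. Hence $f(a)<\sigma$.

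If also $a\ge\sigma/(2(1-\sigma))$, then (10) gives $\partial_s\ell>2a/s-1/(1-s)\ge0$ on $[f(a),\sigma]$. Since $d(\sigma)=d(s_+)$, we again obtain $\ell(a,s_+)\ge\ell(a,\sigma)>0$. This proves the upper bound on $T$. The lower bound follows from

$$d(s_+)=\int_0^TG(s_+,f)\le T\,G(s_+,s_-).$$

*Part 2.* The quadratic $s\mapsto m(s,R)$ has real roots, so it is log-concave to the right of both. If $f$ jumps at $a$ and $f(a)<1$, then $\ell(a,\cdot)$ is strictly concave on $[f(a-),f(a)]$ and vanishes at both ends. It is positive in between, so no point of $\Sigma$ lies there.

*Part 3.* By Part 2, $f$ is continuous. For $s\in(s_-,s_+)$, the function $\ell(T(s),\cdot)$ has an interior maximum at $s$. Therefore

$$\int_0^{T(s)}s\,\partial_sG(s,f(a))\,da=\frac{s}{1-s}.$$

In particular, (10) gives $T(s)\le s$. For $0<\theta\le1$,

$$\frac1{m(s,b(\theta s))}=\frac{\theta^2}{2-\theta^2-s\theta(1-\theta)},\qquad\text{so}\qquad s\,\partial_sG(s,u)\big|_{u=\theta s}=\frac4{2-\theta^2}+O(s).$$

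Put $K(\xi)=2\xi/(2-\xi^2)^2$, so that $(2-\theta^2)^{-1}=1-\int_\theta^1K$. Fubini's theorem yields

$$T(s)=\frac s4+\int_0^1T(s\xi)K(\xi)\,d\xi+O(s^2).$$

The function $s/c_*$ solves this equation without the error term, because $c_*=4\int_0^1(2-\theta^2)^{-1}d\theta$. Also, $\int_0^1K=1/2$ and $T(u)=0$ for $u\le s_-$. Subtracting the two equations and taking suprema gives

$$\sup_{0\le u\le s}|T(u)-u/c_*|\le\max\{s_-/c_*,\,Cs^2\}.$$

Left-continuity of $T(\cdot)$ covers $s=s_+$. □

## C Cubic Coupling and the Capped Staircase

Throughout this appendix, $S=\eta\nabla^2L(x_*)$ and $B=\nabla^3L(x_*)$. A subscript $i$ denotes the component along $v_i$.

### C.1 The State Left by Gradient Descent

**Lemma 4** (GD asymptotics)**.** *We have $\|\bar w_n-x_*\|=O(q^n)$, and (5) holds with $c_i=0$ whenever $|1-s_i|\le q^2$.*

*Proof.* Let $\varrho_n=\operatorname{dist}(\bar w_n,\Gamma)$. Taylor expansion at the nearest point of $\Gamma$ gives

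$$\varrho_{n+1}\le\big(q+O(\|\bar w_n-x_*\|)\big)\varrho_n,\qquad\|\bar w_{n+1}-\bar w_n\|=O(\varrho_n).$$

Convergence is therefore exponential. The errors in the contraction factor are then summable, so both $\varrho_n$ and $\|\bar w_n-x_*\|$ are $O(q^n)$. Consequently,

$$\bar w_{n+1}-x_*=(I-S)(\bar w_n-x_*)+O(q^{2n}).$$

If $|1-s_i|>q^2$, divide component $i$ by $(1-s_i)^n$ and sum the geometric tail. Otherwise, iterating the recursion bounds that component by $O(nq^{2n})$. □

### C.2 Seeds and Their Growth

*Proof of Theorem 2.* Put $M=\log(1/\rho)$ and $p_t=(w_t-x_*)/\rho$.

*Step 1: the kick.* The lower bound on $\nu$ gives $Nq^N=o(\rho)$. Let $\xi$ be the normalized gradient at $w_0$. By Lemma 4 and nondegeneracy, $\xi=\pm v_k+o(1)$ and

$$\xi_i=(1+o(1))\frac{\lambda_ic_i}{\lambda_k|c_k|}\Big(\frac{1-s_i}{q}\Big)^N+o(\rho).$$

Moreover, $p_0=o(1)$ and $p_{0,i}=o(|\xi_i|+\rho)$. Expanding the first SAM step gives

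$$p_{1,i}=-(s_i+o(1))\xi_i-\frac{\eta\rho}2\big(B[v_i,v_k,v_k]+o(1)\big).$$

If $\nu d_i<1$, then $|1-s_i|>q^2$, so $c_i\ne0$ and $|p_{1,i}|=\rho^{\nu d_i+o(1)}$. Otherwise $|p_{1,i}|\le\rho^{1-o(1)}$. If $\nu d_1>1$, then $p_{1,1}=-\frac{\eta\rho}2(\gamma+o(1))$.

*Step 2: later steps.* Suppose $p_t$ is bounded and $\|Sp_t\|$ is bounded away from zero. Put $R'_t=\eta\|\nabla L(w_t)\|/\rho=\|Sp_t\|+O(\rho)$. The rescaled inner point and the next iterate are

$$\tilde p_t=p_t+\frac{Sp_t+\frac{\eta\rho}2B[p_t,p_t]}{R'_t}+O(\rho^2),\qquad p_{t+1}=p_t-S\tilde p_t-\frac{\eta\rho}2B[\tilde p_t,\tilde p_t]+O(\rho^2).$$

The tangential part of $p_t$ changes by $O(\rho)$ per step, so it remains $o(1)$ for $O(M)$ steps. The normal components satisfy

$$p_{t+1,i}=-m(s_i,R'_t)\,p_{t,i}-\frac{\eta\rho}2\phi_{t,i},\qquad \phi_{t,i}=B[v_i,\tilde p_t,\tilde p_t]+\frac{s_i}{R'_t}B[v_i,p_t,p_t]+O(\rho).\tag{11}$$

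For $z_t=(-1)^tSp_t$, Step 1 gives $E(z_1)\to s_k^3>0$. Lemma 2 thus applies on any fixed horizon and provides a subsequential index function $j$. Define $\ell_i(a)=-D_i+\int_0^aG(s_i,s_j)$.

Fix a continuity point $a>0$ and an index $i\le j(a)$. Put $t=\lceil aM\rceil$ and $P_{n,i}=\prod_{l=1}^nm(s_i,R'_l)$. Solving (11) gives

$$|p_{t,i}|=P_{t-1,i}\,\bigg|\,p_{1,i}-\frac{\eta\rho}2\sum_{n=1}^{t-1}(-1)^n\frac{\phi_{n,i}}{P_{n,i}}\bigg|.\tag{12}$$

By (9), $P_{n,i}\ge\rho^{o(1)}$ uniformly for $n<t$. The second term inside the absolute value is therefore at most $\rho^{1-o(1)}$ in size. Hence $\limsup M^{-1}\log|p_{t,i}|\le\ell_i(a)$, and the limit equals $\ell_i(a)$ when $\nu d_i<1$.

*Step 3: the cubic seed does not cancel.* Suppose $\nu d_1>1$. Every normal component except the $k$th starts below a positive power of $\rho$. In each step it grows by at most a bounded factor, plus $O(\rho)$. For a small fixed $\varepsilon\in(0,a)$, these components are thus $o(1)$ for $n\le\varepsilon M$.

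On this range, $|p_{n,k}|$ follows the contraction $\alpha\mapsto|s_k-(1-s_k)\alpha|$ up to $o(1)$. Uniformly, then, $|p_{n,k}|=\alpha_n+o(1)$, where

$$\alpha_0=0,\qquad\alpha_{n+1}=s_k-(1-s_k)\alpha_n\in[s_k^2,s_k].$$

Write $\kappa=s_1/s_k$. It follows that $\phi_{n,1}=\gamma F_n+o(1)$ and $m(s_1,R'_n)=m_n+o(1)$, with

$$F_n=(1+\alpha_n)^2+\kappa\alpha_n,\qquad m_n=m(s_1,s_k\alpha_n).$$

Since $\kappa\ge2$ and $s_1+s_k<2$, we have $s_k<2/3$. For $n\ge1$, therefore,

$$1\le F_n\le(1+s_k)^2+s_1<\kappa^2-1+s_1\le m_n,$$

and in particular $m_n\ge3$.

The terms of (12) with $n\le\varepsilon M$ are dominated by a geometric series. The later terms are negligible, because (9) gives $P_{n,1}\ge\rho^{-c}$ there for some $c>0$. The expression inside the absolute value is thus $-\frac{\eta\rho}2(\gamma\Theta+o(1))$, where

$$\Theta=\sum_{n\ge0}(-1)^n\frac{F_n}{m_1\cdots m_n}.\tag{13}$$

The ratio of consecutive absolute terms is $F_n/(F_{n-1}m_n)<1$, so $\Theta>0$. Hence $M^{-1}\log|p_{t,1}|\to\ell_1(a)$ in this case too.

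*Step 4: identification.* Boundedness of $p_t$ gives $\ell_i(a)\le0$ for $i=1$ and for every $i\le j(a)$ with $\nu d_i<1$. Any other $i\le j(a)$ has $D_i=1\ge D_1$, so $\ell_i(a)<\ell_1(a)\le0$.

The active component is bounded away from zero by Lemma 2(i), so Step 2 gives $\ell_{j(a)}(a)\ge0$. Thus (2) holds at continuity points, and everywhere by right limits. Every subsequential $j$ is therefore the stated staircase, and Lemma 2(i) completes the proof. □

## D Motion Along a Decoupled Valley

*Proof of Theorem 3.* Let $\pi$ be the nearest-point projection onto $\Gamma$. Put $M=\rho^{-2}$, $x_t=\pi(w_t)$, and

$$z_{t,i}=(-1)^t\,\frac\eta\rho\,\big(h_i\,r_i\,\|\nabla r_i\|\big)(w_t).$$

We stop at time $AM$, or earlier if $x_t$ leaves a fixed compact neighborhood of $X([0,A])$ in $\Omega$.

*Step 1: normal motion.* While $z$ is bounded, $\|w-x\|=O(\rho)$. The gradient in block $0$ is quadratic in the residuals, so $\eta\|\nabla L\|/\rho=\|z\|(1+O(\rho))$.

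In block $i$, the inner step is proportional to $r_i$. The outer step is proportional to the residual $\tilde r_i$ at the inner point. Taylor expansion therefore gives

$$\tilde r_i=r_i\Big(1+\frac{s_i(x)+O(\rho)}{\|z\|}\Big),\qquad r_i^+=r_i-(s_i(x)+O(\rho))\,\tilde r_i.$$

Consequently, the error in each mode is purely multiplicative:

$$z_{t+1,i}=\Big[m\big(s_i(x_t),\|z_t\|\big)+O\big(\rho/\|z_t\|\big)\Big]z_{t,i}.\tag{14}$$

Likewise, a GD step multiplies $r_i$ by $1-s_i(x_*)+o(1)$. Since no residual vanishes, $N^{-1}\log|r_i(\bar w_N)|\to\log|1-s_i(x_*)|$. Hence $z_0\to0$, and (14) gives $z_{1,i}=(s_i^2+o(1))z_{0,i}/\|z_0\|$. It follows that

$$E(z_1)\to s_k^3>0,\qquad M^{-1}\log|z_{1,i}|\to-\nu d_i.\tag{15}$$

*Step 2: tangential motion.* Let $P_x$ be the tangent projection at $x$, and let $\tilde w$ be the inner point. Both $P_x(w-x)$ and $P_x\nabla^2L(x)$ vanish. Also, $\pi(x+y)=x$ for small normal $y$, and $D\pi(x+y)=P_x+O(\|y\|)$. Therefore

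$$x^+-x=-\frac\eta2P_x\nabla^3L(x)[\tilde w-x,\tilde w-x]+O(\rho^3).$$

This displacement is always $O(\rho^2)$. If $z=\pm b(s_j)e_j+o(1)$, then $\tilde w-x=\pm\frac{2\rho}{2-s_j}v_j+o(\rho)$. First-order eigenvalue perturbation gives $P_x\nabla^3L[v_j,v_j]=\nabla_\Gamma\lambda_j$, so in that case

$$x^+-x=-\frac{2\eta\rho^2}{(2-s_j)^2}\nabla_\Gamma\lambda_j(x)+o(\rho^2).\tag{16}$$

*Step 3: the limit.* By (14) and (15), Lemma 2 applies up to the stopping time. The linearly interpolated paths $a\mapsto x_{aM}$ are uniformly Lipschitz. Pass to a subsequence along which these paths, the rescaled stopping time, and the index function all converge.

By Lemma 2(i), (16), and bounded convergence, the limiting path solves the first equation of (7). By (9), (14), and (15),

$$M^{-1}\log|z_{\lceil aM\rceil,i}|\to-\nu d_i+\int_0^aG(s_i,s_j)=\ell_i(a),\qquad i\le j(a).$$

Boundedness of $z_t$ and Lemma 2(i) now give (2), so $j$ obeys the hand-off rule.

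System (7) has a unique solution, since it consists of at most $k$ stages of smooth differential equations. Every subsequential limit therefore equals $X$ up to the limiting stopping time. Because $X$ stays in the interior of the chosen neighborhood, that time is $A$. Finally, $\|w_t-x_t\|=O(\rho)$ gives the assertion. □

*Proof of the claim in Section 8.* Suppose the first step uses a fixed unit vector $\xi$ whose components along all the $v_i(x_*)$ are nonzero. Then $z_1\to S^2\xi$, and

$$E(S^2\xi)=2\|S^2\xi\|-\langle\xi,S^2(2-S)\xi\rangle\ge\langle\xi,S^3\xi\rangle>0.$$

The proof above applies with $\ell_i(0)=0$ for every $i$, which makes $j\equiv1$. □
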